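\documentclass[11pt]{article}
\usepackage[hmargin=2.5cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cC}{\mathcal{C}}

\title{A Short Proof of Inner Bounds for State-Dependent Broadcast Channels,
with a Correction for Confidential Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nagananda, Murthy and Kishore stated inner bounds for three classes of
two-receiver memoryless broadcast channels with finite alphabets and an i.i.d.\
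state known noncausally to the encoder. We treat all three with one code, a
likelihood encoder whose normalizing factor $1/S$ is replaced by
$\max(2-S,0)$. Their bounds for private messages, with or without message
side-information at the receivers, then follow in full from linearity of
expectation and the law of large numbers. Their bound for mutually confidential
messages is false as stated, as a noiseless binary channel shows. The same code
proves a corrected bound under their weak secrecy criterion. It also achieves
their entire stated region if a total leakage rate of $I(V_1;V_2|U)$ is allowed,
and the example shows that this much leakage can be necessary.
\end{abstract}

\section{Introduction}

In the broadcast channel of Cover \cite{cover}, one sender serves several
receivers that cannot cooperate. The standard inner bound for two receivers is
Marton's \cite{marton}. Its usual proof, due to El Gamal and van der Meulen
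\cite{egvdm}, finds a jointly typical pair of codewords by a variance
computation. Shorter proofs use likelihood encoders \cite{yag} or Poisson
processes \cite{la}.

The channel may also depend on a state that the sender learns in advance.
Gel'fand and Pinsker \cite{gp} solved the problem with one receiver, and
Steinberg and Shamai \cite{ss} combined their scheme with Marton's. Receivers
that already know each other's messages were considered in \cite{ks} and, with
a state, in \cite{os}.

A further requirement is that each message stay hidden from the other receiver.
Liu, Mari\'c, Spasojevi\'c and Yates \cite{lmsy} gave an inner bound for this
problem without a state. Nagananda, Murthy and Kishore \cite{nmk} brought these
questions together in three classes of state-dependent channels and stated an
inner bound for each. Those three coding theorems are the subject of this paper.

\subsection{Main contributions}

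We give an encoder that can be analyzed with no covering lemma, no approximation
in total variation and no elimination of auxiliary rates. It yields the
following.
\begin{enumerate}
\item Class I (two private messages). We prove \cite[Theorem 3.1]{nmk} in full.
The whole region is obtained directly, without time sharing between corner
points.

\item Class II (each receiver knows the other's message). We prove
\cite[Theorem 3.4]{nmk} in full by the same computation.

\item Class III (mutually confidential messages). We do not prove
\cite[Theorem 3.6]{nmk} as stated, because it is false. We give a counterexample
and bound the leakage of the Class I code, with no further layer of binning.
This gives a corrected region under weak secrecy. It also gives the original
statement for every distribution with $I(V_1;V_2|U)=0$.
\end{enumerate}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:results} states the
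results and compares the proof with earlier ones. The coding theorems are proved
in Section~\ref{sec:ach}. Section~\ref{sec:conv} contains the counterexample and
a note on outer bounds, and Section~\ref{sec:end} concludes.

\section{System model and notation}\label{sec:model}

Alphabets are finite and logarithms are to base $2$. We write
$[K]=\{1,\dots,K\}$ and $[a]^+=\max(a,0)$. Throughout, $t\in\{1,2\}$ denotes a
receiver and $s=3-t$ the other receiver. Boldface letters are sequences of
length $N$, and a distribution $p$ applied to sequences is the i.i.d.\ extension
of $p$.

The state is i.i.d.\ with law $p(w)$, and the channel $p(y_1,y_2|x,w)$ is
memoryless. (The factorizations in \cite{nmk} are printed with $p(y_1,y_2|x)$,
which is a special case.) At rates $R_1,R_2\ge0$, the message $M_t$ is uniform on
$[\lceil 2^{NR_t}\rceil]$, and $M_1,M_2,\mathbf W$ are independent. The encoder
maps $(M_1,M_2,\mathbf W)$ to $\mathbf X$. It is deterministic in Classes I and
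II and may be stochastic in Class III. Receiver $t$ estimates $M_t$ from
$\bY_t$, or from $(\bY_t,M_s)$ in Class II. Let $P_e$ be the average probability
that at least one estimate is wrong.

The capacity regions $\cC_1$ and $\cC_2$ of the first two classes are the
closures of the sets of rate pairs that admit codes with $P_e\to0$. For Class
III, define $\cC_3(\lambda_1,\lambda_2)$ in the same way, with the additional
requirement
\[
\limsup_{N\to\infty}\frac1N I(M_t;\bY_s)\le\lambda_t,\qquad t=1,2.
\]
The leakage is computed for a fixed code known to both receivers. The weak
secrecy capacity region of \cite{nmk} is $\cC_3=\cC_3(0,0)$. Concatenating codes
shows that these regions are convex. Hence the unions and convex hulls in
\cite{nmk} follow from statements about a single distribution.

We use the law of large numbers in the following form. For i.i.d.\ copies of a
pair $(A,B)$,
\begin{equation}\label{eq:lln}
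-\frac1N\log p(\mathbf A|\mathbf B)\to H(A|B)\quad\text{in probability.}
\end{equation}

\section{Main results}\label{sec:results}

\subsection{Class I channels}

Fix a distribution $p(w)p(v_1,v_2,x|w)p(y_1,y_2|x,w)$ and consider the
inequalities
\begin{align}
R_t&\le I(V_t;Y_t)-I(V_t;W),\qquad t=1,2,\label{eq:I1}\\
R_1+R_2&\le I(V_1;Y_1)+I(V_2;Y_2)-I(V_1;V_2)-I(V_1,V_2;W).\label{eq:I2}
\end{align}

\begin{theorem}\label{thm:I}
Every nonnegative pair satisfying \eqref{eq:I1}--\eqref{eq:I2} lies in $\cC_1$.
\end{theorem}
The proof is in Section~\ref{sec:pfI}.

\subsection{Class II channels}

Fix a distribution $p(w)p(u,x|w)p(y_1,y_2|x,w)$ and consider
\begin{equation}\label{eq:II}
R_t\le I(U;Y_t)-I(U;W),\qquad t=1,2.
\end{equation}

\begin{theorem}\label{thm:II}
Every nonnegative pair satisfying \eqref{eq:II} lies in $\cC_2$.
\end{theorem}
The proof is in Section~\ref{sec:pfII}.

\subsection{Class III channels}

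Fix a distribution $p(u)p(w)p(v_1,v_2,x|u,w)p(y_1,y_2|x,w)$. Conditioned on $U$,
the Class I inequalities read
\begin{align}
R_t&\le I(V_t;Y_t|U)-I(V_t;W|U),\qquad t=1,2,\label{eq:III1}\\
R_1+R_2&\le I(V_1;Y_1|U)+I(V_2;Y_2|U)-I(V_1;V_2|U)-I(V_1,V_2;W|U).
\label{eq:III2}
\end{align}

\begin{theorem}\label{thm:III}
Every nonnegative pair satisfying \eqref{eq:III1}--\eqref{eq:III2} lies in
$\cC_3(\lambda_1,\lambda_2)$, where
\[
\lambda_t=\bigl[R_t-I(V_t;Y_t|U)+I(V_t;V_s,Y_s|U)\bigr]^+ .
\]
\end{theorem}

For comparison, \cite[Theorem 3.6]{nmk} asserts that $\cC_3$ contains every
nonnegative pair with
\begin{align}
R_t&\le I(V_t;Y_t|U)-\max\{I(V_t;Y_s|U,V_s),\,I(V_t;W|U)\},\qquad t=1,2,
\label{eq:old1}\\
R_1+R_2&\le\sum_{t=1}^2\bigl(I(V_t;Y_t|U)-I(V_t;Y_s|U,V_s)\bigr)
-I(V_1;V_2|U)-I(V_1,V_2;W|U).\label{eq:old2}
\end{align}
The assertion can be repaired by changing the region or by allowing leakage.

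\begin{corollary}\label{cor}
{\rm(a)} The region $\cC_3$ contains every nonnegative pair that satisfies
\eqref{eq:III2} and
\begin{equation}\label{eq:new}
R_t\le I(V_t;Y_t|U)-\max\{I(V_t;V_s,Y_s|U),\,I(V_t;W|U)\},\qquad t=1,2.
\end{equation}
{\rm(b)} Every nonnegative pair satisfying \eqref{eq:old1}--\eqref{eq:old2} lies
in $\cC_3(\lambda_1,\lambda_2)$ for some $\lambda_1,\lambda_2\ge0$ with
$\lambda_1+\lambda_2\le I(V_1;V_2|U)$. In particular, it lies in $\cC_3$ if
$I(V_1;V_2|U)=0$.
\end{corollary}

\begin{proposition}\label{prop}
There are a channel, a distribution admissible in {\rm\cite[Theorem 3.6]{nmk}}
with $I(V_1;V_2|U)=1$, and a pair satisfying \eqref{eq:old1}--\eqref{eq:old2}
that lies in $\cC_3(\lambda_1,\lambda_2)$ only if $\lambda_1+\lambda_2\ge1$.
\end{proposition}
These statements are proved in Sections~\ref{sec:pfIII}, \ref{sec:pfcor} and
\ref{sec:pfprop}.

\subsection{Discussion}

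A likelihood encoder assigns weights to candidate codewords and multiplies them
by $1/S$, where $S$ is the total weight, scaled to have mean one. We replace
$1/S$ by the positive part of its tangent line at $S=1$. The three inequalities
\begin{equation}\label{eq:three}
S\,[2-S]^+\le1,\qquad [2-S]^+\ge 2-S,\qquad [2-S]^+\le2\qquad(S\ge0)
\end{equation}
carry the proof. The first makes the weights a valid encoder, one that sometimes
gives up. The second is linear in $S$ and takes the place of mutual covering.
The third, which has no counterpart for $1/S$, lets us discard the factor when
we bound decoding errors and leakage.

The correction in \eqref{eq:new} adds $I(V_1;V_2|U)$ to the first entry of the
maximum in \eqref{eq:old1}. This term appears in the equivocation calculation of
\cite[Section 4.3]{nmk} but is missing from the individual bounds stated there.
On the other hand, the two secrecy penalties in \eqref{eq:old2} are not needed
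in the corrected sum bound.

Of the five outer bounds in \cite{nmk}, three follow from the single-user
converse (Section~\ref{sec:outer}). We do not treat the other two,
\cite[Theorems 3.2 and 3.7]{nmk}.

\subsection{Relation to past work}

The regions of Theorems~\ref{thm:I} and \ref{thm:II} go back to \cite{ss} and
\cite{os}. Adding the two messages in Class II follows \cite{ks,nmk}. Taking
messages to be random labels of auxiliary sequences is the approach of Muramatsu
and Miyake \cite{mm} and of Yassaee, Aref and Gohari \cite{osrb}. The method of
\cite{osrb} rests on a near-independence theorem for bin indices and on the
Slepian--Wolf theorem. It transfers their conclusions to the code in total
variation and then eliminates auxiliary rates. None of these steps is needed
here.

For Class I, the closest short proof is that of \cite{yag}, which treats the
Marton and Gel'fand--Pinsker bounds separately. It uses a normalized encoder,
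two randomized decoders and Jensen's inequality for $1/(x_1x_2x_3)$, and leaves
sub-codebook sizes to be eliminated. We borrow its device of averaging over the
code with the transmitted words held fixed. Our encoder has no denominator, so
this average is linear and the decoders need only a count. The four terms of
\eqref{eq:ES} below are what remains of the four-case variance computation of
\cite{egvdm,nmk}. The other short route first establishes the Poisson matching
lemma \cite{la}. Successive encoding then gives a corner point of Marton's
region \cite{ll}, and the remaining points need time sharing or a generalized
matching lemma.

The saving is larger for Class III. Without a state, the leakage expression of
Theorem~\ref{thm:III} appears in the work of Goldfeld, Kramer and Permuter
\cite{gkp}, who use double binning and a uniform approximation lemma for the
selected indices. The recent proof in \cite{bgss}, also without a state, uses a
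variance estimate, soft covering and a comparison of several encoders. Here
these tools are replaced by the single estimate \eqref{eq:guess}. The methods of
\cite{osrb,bgss} give strong secrecy, whereas we prove the weak secrecy required
in \cite{nmk}. Corollary~\ref{cor}(a) reduces to the region of \cite{lmsy} when
$W$ is constant, and to the rate of Chen and Han Vinck \cite{cv} when $U$ and
$V_2$ are constant. A related region for an external eavesdropper is given in
\cite{lzl}. Our contribution to the method is the factor $[2-S]^+$ and the
analysis it allows, which we have not seen elsewhere.

\section{Proofs of achievability theorems}\label{sec:ach}

\subsection{Proof of Theorem~\ref{thm:I}}\label{sec:pfI}

Put $h_t=R_t+H(V_t|Y_t)$. Then \eqref{eq:I1}--\eqref{eq:I2} say exactly that
\begin{equation}\label{eq:h}
h_t\le H(V_t|W),\qquad h_1+h_2\le H(V_1,V_2|W).
\end{equation}
Fix $\epsilon>0$. We use $K_t=\lceil2^{N(R_t-2\epsilon)}\rceil$ messages and
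$L_t=\lceil2^{N(h_t-\epsilon)}\rceil\ge K_t$ labels.

\paragraph{The code.}
Give every $\bv\in\mathcal V_t^N$ a uniform label $\ell_t(\bv)\in[L_t]$,
independently over $\bv$ and $t$. For messages $m=(m_1,m_2)$ and state $\bw$, set
\[
a_t(\bv)=L_t\,\ind\{\ell_t(\bv)=m_t\},\qquad
S=\sum_{\bv_1',\bv_2'}p(\bv_1',\bv_2'|\bw)\,a_1(\bv_1')\,a_2(\bv_2').
\]
The encoder selects $(\bv_1,\bv_2,\bx)$ with probability
\[
p(\bv_1,\bv_2,\bx|\bw)\,a_1(\bv_1)\,a_2(\bv_2)\,[2-S]^+
\]
and sends $\bx$. These probabilities add up to $S[2-S]^+\le1$. With the
remaining probability it gives up and sends a fixed word.

Receiver $t$ maximizes $p(\bv|\by_t)$ over the sequences $\bv$ whose label is in
$[K_t]$, and outputs the label of a maximizer. If this rule is undefined, it
outputs $1$.

Given the labels and $m$, the probability that the encoder makes a selection and
the outcome is $\omega=(\bw,\bv_1,\bv_2,\bx,\by_1,\by_2)$ equals
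\begin{equation}\label{eq:law}
p(\omega)\,a_1(\bv_1)\,a_2(\bv_2)\,[2-S]^+ .
\end{equation}
Only outcomes with $p(\omega)>0$ are considered below. For fixed $m$ and
$\omega$, let $\E^*$ denote expectation over the labels conditioned on
$\ell_1(\bv_1)=m_1$ and $\ell_2(\bv_2)=m_2$.

\begin{lemma}\label{lem}
Let $B\ge0$ be any function of $m$, $\omega$ and the labels. Let $G$ be the
event that the encoder makes a selection and $B<1$. Then, averaging over the
labels,
\[
\Pr(G\,|\,m)\ \ge\ \sum_\omega p(\omega)\,\bigl[\,2-\E^*S-2\,\E^*B\,\bigr]^+ .
\]
\end{lemma}

\begin{proof}
The product $a_1(\bv_1)a_2(\bv_2)$ is the indicator of the conditioning event
divided by its probability. So \eqref{eq:law} gives
\[
\Pr(G\,|\,m)=\sum_\omega p(\omega)\,\E^*\bigl([2-S]^+\ind\{B<1\}\bigr).
\]
The quantity in parentheses is nonnegative. It is also at least $2-S-2B$: this
is clear if $B<1$, and otherwise $2-S-2B\le0$.
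\end{proof}

\paragraph{Two expectations.}
Under the conditioning the two labelings remain independent, and
\begin{equation}\label{eq:Ea}
\E^*a_t(\bv')=1+(L_t-1)\,\ind\{\bv'=\bv_t\}.
\end{equation}
Multiplying out,
\begin{equation}\label{eq:ES}
\E^*S=1+(L_1-1)\,p(\bv_1|\bw)+(L_2-1)\,p(\bv_2|\bw)
+(L_1-1)(L_2-1)\,p(\bv_1,\bv_2|\bw).
\end{equation}
At most $1/p(\bv_t|\by_t)$ sequences $\bv'$ satisfy
$p(\bv'|\by_t)\ge p(\bv_t|\by_t)$. Let $D_t$ count those among them whose label
is in $[K_t]\setminus\{m_t\}$. If the encoder makes a selection and $D_t=0$,
then receiver $t$ is correct. Moreover,
\begin{equation}\label{eq:ED}
\E^*D_t\le\frac{K_t-1}{L_t\,p(\bv_t|\by_t)}
\le\frac{2^{-N(H(V_t|Y_t)+\epsilon)}}{p(\bv_t|\by_t)}.
\end{equation}

\paragraph{Conclusion.}
Let $\omega$ have law $p$. Since $0\le L_t-1\le2^{N(h_t-\epsilon)}$, relations
\eqref{eq:lln} and \eqref{eq:h} show that the right side of \eqref{eq:ES} tends
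to $1$ in probability. By \eqref{eq:lln}, the right side of \eqref{eq:ED} tends
to $0$ in probability. Neither depends on $m$. Lemma~\ref{lem} with $B=D_1+D_2$
gives $\Pr(G)\to1$, and on $G$ both receivers are correct.

Draw the encoder's choices in advance for every $(m,\bw)$, and fix labels and
choices whose error probability is at most the average. This gives deterministic
codes of rates $[R_t-2\epsilon]^+$ with $P_e\to0$. Let $\epsilon\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:II}}\label{sec:pfII}

Keep $K_t$ as above. Use a single labeling $\ell$ of $\mathcal U^N$ by residues
modulo $L=\lceil2^{N(H(U|W)-\epsilon)}\rceil$. Since \eqref{eq:II} says that
$R_t+H(U|Y_t)\le H(U|W)$, we have $L\ge K_t$. Run the same encoder with $\bu$ in
place of $(\bv_1,\bv_2)$ and with the single weight
$a(\bu)=L\,\ind\{\ell(\bu)\equiv m_1+m_2\}$ in place of $a_1a_2$.

Receiver $t$ knows $m_s$, so its $K_t$ possible messages correspond to $K_t$
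distinct labels. It maximizes $p(\bu|\by_t)$ over the sequences carrying these
labels. Define $D_t$ using the $K_t-1$ wrong ones. Then
\[
\E^*S=1+(L-1)\,p(\bu|\bw),\qquad
\E^*D_t\le\frac{K_t-1}{L\,p(\bu|\by_t)}
\le\frac{2^{-N(H(U|Y_t)+\epsilon)}}{p(\bu|\by_t)}.
\]
These tend to $1$ and $0$ in probability by \eqref{eq:lln}, and we conclude as
before. \qed

\subsection{Proof of Theorem~\ref{thm:III}}\label{sec:pfIII}

First let $U$ be constant, so that $\lambda_t=[h_t-H(V_t|V_s,Y_s)]^+$. Use the
code of Section~\ref{sec:pfI}, keeping the encoder stochastic. Put
\[
T_t=\sum_{\bv_t'}p(\bv_t'|\bv_s,\by_s)\,a_t(\bv_t'),\qquad
\Gamma_t=N\,2^{N\lambda_t}.
\]
By \eqref{eq:Ea}, $\E^*T_t=1+(L_t-1)\,p(\bv_t|\bv_s,\by_s)$, so
$\E^*T_t/\Gamma_t\to0$ in probability by \eqref{eq:lln}. Lemma~\ref{lem} with
\[
B=D_1+D_2+T_1/\Gamma_1+T_2/\Gamma_2
\]
again gives $\Pr(G)\to1$. On $G$ both receivers are correct and $T_t<\Gamma_t$
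for $t=1,2$.

Let $Q$ denote probability for fixed labels, and set
\[
q=Q(G),\qquad g_t=\sum_{\by_s}\max_{m_t}Q(m_t,\by_s,G).
\]
For fixed labels, $T_t$ depends only on $(m_t,\bv_s,\by_s)$. In \eqref{eq:law},
bound $[2-S]^+$ by $2$, and sum over $\bw,\bx,\by_t$ and then over $\bv_t$. This
gives
\begin{align}
Q(m_t,\by_s,G)
&\le\frac{2}{K_1K_2}\sum_{m_s,\bv_s}p(\bv_s,\by_s)\,a_s(\bv_s)\,
T_t\,\ind\{T_t<\Gamma_t\}\notag\\
&\le\frac{2\Gamma_t}{K_1K_2}\sum_{m_s,\bv_s}p(\bv_s,\by_s)\,a_s(\bv_s).
\label{eq:guess}
\end{align}
The last expression does not involve $m_t$, and each $a_s(\bv_s)$ has mean one
over the labels. Hence $\E g_t\le2\Gamma_t/K_t$. By Markov's inequality, each of
the three conditions
\[
1-q\le4\,(1-\Pr(G)),\qquad g_1\le8\Gamma_1/K_1,\qquad g_2\le8\Gamma_2/K_2
\]
fails with probability at most $1/4$. For each $N$, fix labels that satisfy all
three. Then $P_e\le1-q\to0$.

For any pair $(M,Y)$ with law $P$, concavity of the logarithm gives
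\[
H(M|Y)\ge-\E\log\max_mP(m|Y)\ge-\log\sum_y\max_mP(m,y).
\]
Conditioning on the indicator of $G$ and applying this to $Q(\cdot\,|G)$, we get
$H(M_t|\bY_s)\ge q\log(q/g_t)$. Therefore
\[
I(M_t;\bY_s)\le(1-q)\log K_t+q\log(8\Gamma_t/q)=N\lambda_t+o(N).
\]
Letting $\epsilon\to0$ proves the theorem for constant $U$.

For general $U$, draw an i.i.d.\ sequence $\bu$ as part of the code,
independently of the labels. Condition every $p(\cdot)$ above on $\bu$ and every
single-letter entropy on $U$. Because $U$ and $W$ are independent,
$p(\bw|\bu)=p(\bw)$, so \eqref{eq:law} is still the law of the outcome. Thus
Lemma~\ref{lem} and the bounds on the expectations hold for each $\bu$. Average
them over $\bu$, apply \eqref{eq:lln} to $(\bu,\omega)$, and fix $\bu$ together
with the labels in the Markov step. \qed

\subsection{Proof of Corollary~\ref{cor}}\label{sec:pfcor}

For (a), inequality \eqref{eq:new} gives both \eqref{eq:III1} and $\lambda_t=0$.

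For (b), inequalities \eqref{eq:old1}--\eqref{eq:old2} imply
\eqref{eq:III1}--\eqref{eq:III2}, so Theorem~\ref{thm:III} applies. Write
$c=I(V_1;V_2|U)$ and $b_t=I(V_t;Y_t|U)-I(V_t;Y_s|U,V_s)$. By the chain rule,
$\lambda_t=[R_t-b_t+c]^+$. Since $R_t\le b_t$, each $\lambda_t$ is at most $c$,
which suffices if one of them is zero. If both are positive, then
\eqref{eq:old2} gives
$\lambda_1+\lambda_2=R_1+R_2-b_1-b_2+2c\le c$. \qed

\section{Proofs of converse results}\label{sec:conv}

\subsection{Proof of Proposition~\ref{prop}}\label{sec:pfprop}

Take the binary channel $Y_1=Y_2=X$ with constant state. Let $U$ be constant and
let $V_1=V_2=X$ be a uniform bit. This distribution has the factorization and the
Markov chain required in \cite{nmk}. We have $I(V_t;Y_t)=I(V_1;V_2)=1$ and
$I(V_t;Y_s|V_s)=0$. So \eqref{eq:old1}--\eqref{eq:old2} read $R_t\le1$ and
$R_1+R_2\le1$, and they admit the pair $(\frac12,\frac12)$.

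The two receivers see the same sequence. For any code with $K_t$ messages for
receiver $t$, Fano's inequality gives
\[
I(M_t;\bY_s)=I(M_t;\bY_t)\ge(1-P_e)\log K_t-1.
\]
Every pair in $\cC_3(\lambda_1,\lambda_2)$ therefore has $R_t\le\lambda_t$. In
particular $\cC_3=\{(0,0)\}$, and the pair $(\frac12,\frac12)$ requires
$\lambda_1+\lambda_2\ge1$. \qed

\subsection{Three outer bounds}\label{sec:outer}

Let $A_t=I(U,V_t;Y_t)-I(V_t;W|U)$ and $A_t'=I(U,V_t;Y_t|V_s)-I(V_t;W|U,V_s)$.
Theorem 3.3 of \cite{nmk} says that every pair in $\cC_1$ satisfies $R_t\le A_t$
and $R_1+R_2\le A_t+A_s'$, for $t=1,2$ and some $p(u,v_1,v_2,x|w)$. Theorem 3.8
there says the same of $\cC_3$, with $I(V_t;Y_s)$ subtracted from both right
sides. Theorem 3.5 there says that every pair in $\cC_2$ satisfies
$R_t\le I(U;Y_t)-I(U;W)+H(U)$ for some $p(u,x|w)$.

With $U=(X,W)$ and $V_1,V_2$ constant, all three follow once some $p(x|w)$ gives
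$R_t\le I(X,W;Y_t)$ for both $t$. This is the standard single-user converse. In
each class, Fano's inequality, data processing, memorylessness and concavity give
\[
NR_t-o(N)\le I(M_t;\bY_t|M_s)\le I(\mathbf X,\mathbf W;\bY_t)\le N\,I(X,W;Y_t),
\]
where $(X,W)$ has the time-averaged law of the input and the state. Compactness
of the set of kernels $p(x|w)$ allows us to pass to the limit and to the closure.

\section{Conclusions}\label{sec:end}

Replacing $1/S$ by $[2-S]^+$ in a likelihood encoder reduces the Class I and
Class II inner bounds of \cite{nmk} to two expectations. A third expectation and
the bound $[2-S]^+\le2$ control the leakage rate of the same code. The Class III
region of \cite{nmk} is not achievable with secrecy in general. It is achievable
with total leakage rate at most $I(V_1;V_2|U)$, and the region given by
\eqref{eq:III2} and \eqref{eq:new} is achievable with weak secrecy.

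\begin{thebibliography}{99}
\bibitem{cover} T. M. Cover, ``Broadcast channels,'' \emph{IEEE Trans. Inf.
Theory}, vol.~18, 1972.

\bibitem{marton} K. Marton, ``A coding theorem for the discrete memoryless
broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.

\bibitem{egvdm} A. El Gamal and E. C. van der Meulen, ``A proof of Marton's
coding theorem for the discrete memoryless broadcast channel,'' \emph{IEEE
Trans. Inf. Theory}, vol.~27, 1981.

\bibitem{yag} M. H. Yassaee, M. R. Aref and A. Gohari, ``A technique for deriving
one-shot achievability results in network information theory,''
arXiv:1303.0696.

\bibitem{la} C. T. Li and V. Anantharam, ``A unified framework for one-shot
achievability via the Poisson matching lemma,'' arXiv:1812.03616.

\bibitem{gp} S. I. Gel'fand and M. S. Pinsker, ``Coding for channel with random
parameters,'' \emph{Probl. Control Inf. Theory}, vol.~9, 1980.

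\bibitem{ss} Y. Steinberg and S. Shamai, ``Achievable rates for the broadcast
channel with states known at the transmitter,'' in \emph{Proc. IEEE ISIT}, 2005.

\bibitem{ks} G. Kramer and S. Shamai, ``Capacity for classes of broadcast
channels with receiver side information,'' in \emph{Proc. IEEE ITW}, 2007.

\bibitem{os} T. J. Oechtering and M. Skoglund, ``Coding for the bidirectional
broadcast channel with random states known at the encoder,'' in \emph{Proc. IEEE
ISIT}, 2009.

\bibitem{lmsy} R. Liu, I. Mari\'c, P. Spasojevi\'c and R. D. Yates, ``Discrete
memoryless interference and broadcast channels with confidential messages:
Secrecy rate regions,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.

\bibitem{nmk} K. G. Nagananda, C. R. Murthy and S. Kishore, ``Capacity bounds for
state-dependent broadcast channels,'' arXiv:1110.0124.

\bibitem{mm} J. Muramatsu and S. Miyake, ``Construction of Slepian--Wolf source
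code and broadcast channel code based on hash property,'' arXiv:1006.5271.

\bibitem{osrb} M. H. Yassaee, M. R. Aref and A. Gohari, ``Achievability proof via
output statistics of random binning,'' arXiv:1203.0730.

\bibitem{ll} Y. Liu and C. T. Li, ``One-shot coding over general noisy
networks,'' arXiv:2402.06021.

\bibitem{gkp} Z. Goldfeld, G. Kramer and H. H. Permuter, ``Broadcast channels
with privacy leakage constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~63,
2017.

\bibitem{bgss} P. Belzig, S. Ghosal, F. Salek and G. Smith, ``Quantum broadcast
channels with mutually confidential messages,'' arXiv:2609.26750.

\bibitem{cv} Y. Chen and A. J. Han Vinck, ``Wiretap channel with side
information,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.

\bibitem{lzl} M. Le Treust, A. Zaidi and S. Lasaulce, ``An achievable rate region
for the broadcast wiretap channel with asymmetric side information,''
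arXiv:1210.6341.
\end{thebibliography}
\end{document}
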